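# The Price of Anarchy of Unsplittable Routing in Loss Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a loss network, a packet dropped on one link never loads the next. Costs are not additive, flow is not conserved, and a user that changes its route disturbs links that it never visits. We bound the inefficiency of selfish routing in such networks independently of their topology. We work in the reduced-load model, with finitely many users that have arbitrary rates and cannot split their traffic. Suppose that every link is either a bufferless single server or has a fixed loss probability. Then every pure Nash equilibrium loses at most $(3+\sqrt5)/2$ times as many packets as an optimal routing, and this constant is tight. For mixed and coarse correlated equilibria, the factor is below $3$. If the optimum delivers at least a fraction $\rho$ of the traffic, the worst ratio between optimal and equilibrium throughput is $\exp(\Theta(\rho^{-1/2}))$ as $\rho\to0$. For $M/M/m/K$ links, which hold up to $K$ packets, the worst loss ratio is $(\Theta(K/\log K))^{K+1}$ as $K\to\infty$.

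## I. Introduction

Loss networks describe systems that discard the work they cannot accept [1]. When routes are chosen by users rather than by a planner, a basic question is how many additional packets are lost. The corresponding question for delays is well understood. With affine delays, the price of anarchy (PoA) [2] over all networks is $4/3$ for infinitesimal users [3], and $(3+\sqrt5)/2$ for unsplittable users of arbitrary sizes [4].

Routing games with packet losses have mostly been studied one topology at a time, for example on symmetric load balancing networks [5], [6] and on rings [7]. Liu, Wang and Zheng [8] consider sources joined to one destination by bufferless direct links, and to each other by sidelinks with a fixed loss probability. For identical user rates and identical servers, they characterize the pure equilibria and give an instance-dependent bound on the PoA of the total traffic. Their experiments suggest that selfishness usually costs little. They leave open mixed strategies, heterogeneous servers and multi-hop routes.

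The obstacle to a general theory is *thinning*. The usual PoA arguments rely on the fact that a deviating user raises the load of a link by at most its own rate. This fails once congested links are placed in series. Take two users of rate $1$ and a bufferless server $e$ of rate $1$. User 1 crosses only $e$, while user 2 crosses $e$ and then a link $f$. The load on $f$ is $1/3$. If user 1 moves from $e$ to $f$, this load becomes $3/2>1/3+1$, because more packets of user 2 survive. In a larger network, these extra packets destroy others, whose absence saves still others, and the disturbance can travel around cycles.

In this paper, we control this disturbance in an arbitrary network. We keep the two link types and the unsplittable users of [8], and allow any routes, destinations, user rates and link parameters. Loads are given by the reduced-load equations [9], which treat the thinned traffic entering each link as Poisson. These equations are exact when each route contains at most one congestible link, as in [8], and are a standard approximation otherwise. All our theorems concern this model.

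### A. Our Contributions

First, for the two link types of [8], we prove that the PoA of pure equilibria, measured by the total loss rate, is exactly $(3+\sqrt5)/2$ (Theorems 1 and 5). Thus thinning, long routes and cycles together leave the worst case at its value for affine delays. The lower bound already holds in a load balancing network with heterogeneous users and servers.

Second, for the same link types, we bound the loss ratio of mixed and coarse correlated equilibria by $225/76<3$ (Theorem 2). We also study the total delivered traffic, which is the measure used in [8]. Over instances whose optimum delivers at least a fraction $\rho$ of the packets, its PoA is $\exp(\Theta(\rho^{-1/2}))$ as $\rho\to0$ (Theorem 3).

Moreover, for links with several servers and finite buffers, we determine the loss ratio up to a constant in the base of the exponential (Theorems 4 and 5).

Section II defines the game, and Section III proves a stability estimate for steady states. Section IV contains the upper bounds. Section V gives the lower bounds on the loss ratio, and Section VI lists the remaining questions.

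### B. Other related works

*Additive routing games.* The PoA of unsplittable routing with affine and polynomial costs was determined in [4], [10], [11]. We follow these works, and the smoothness framework [12], in testing an equilibrium against each user's optimal route. Our lower bound in Section V adapts the geometric constructions known for weighted congestion games [13], [14].

*Games with failures.* Congestion games with unreliable resources are studied in [15], [16]. In those models, congestion on one resource does not thin the load offered to the next. To our knowledge, no topology-independent PoA bound was known for unsplittable users under load-dependent thinning.

*Steady states.* Uniqueness of steady states in related fluid networks is proved in [17], [18]. In particular, Antunes, Fricker, Robert and Tibi [18, Proposition A.1] use an entropy-like inequality along a route. Lemma 2 below is a continuous form of their inequality with an explicit remainder, and the remainder is essential to our sharp bound. We prove uniqueness for completeness and do not claim it as new.

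## II. Model and Preliminaries

A network has a finite set $E$ of links and $n$ users. User $k\in[n]$ sends packets at rate $\phi_k>0$, and $R=\sum_k\phi_k$ is the total offered rate. We write $z^+=\max\{z,0\}$.

**Strategies.** A *route* is a sequence of distinct links. Each user selects one route from its own finite nonempty set, for example the simple paths between two nodes of a directed graph. A profile is denoted by $P=(P_1,\dots,P_n)$. Different routes may visit the same links in different orders.

**Links.** When traffic enters link $e$ at total rate $T$, each packet is lost with probability $\ell_e(T)\in[0,1)$. The two types used in [8] are:

- a *collision link*, a bufferless server of rate $\mu_e>0$, with $\ell_e(T)=T/(T+\mu_e)$;
- a *fixed-loss link*, with $\ell_e(T)=q_e\in[0,1)$.

A *collision network* is a network containing only these two types.

More generally, a link is *regular* if $\ell_e$ is continuous and nondecreasing and the carried traffic $T(1-\ell_e(T))$ is nondecreasing. It has *order* $K\ge1$ if $\ell_e(tT)\le t^K\ell_e(T)$ for all $t\ge1$. All links in this paper are regular, and the two types above have order $1$.

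An $M/M/m/K$ queue, with $m$ servers of rate $\mu$ and room for $K\ge m$ packets in total, is regular of order $K$. Indeed, its stationary law has the form $\pi_i\propto\beta_i(T/\mu)^i$ for $0\le i\le K$, with constants $\beta_i>0$. This law increases stochastically with $T$. Hence the loss probability $\pi_K$ and the mean number of busy servers increase with $T$, while $\pi_K/T^K$ decreases.

**Loss rate and total traffic.** A *steady state* of $P$ is a solution of

$$
T_e=\sum_{k:\,e\in P_k}a_{k,e},\qquad
a_{k,e}=\phi_k\prod_{f\text{ before }e\text{ on }P_k}\bigl(1-\ell_f(T_f)\bigr). \tag{1}
$$

It exists and is unique by Corollary 1 below. The loss rate of user $k$ is

$$
LR_k(P)=\phi_k\Bigl(1-\prod_{e\in P_k}\bigl(1-\ell_e(T_e)\bigr)\Bigr)=\sum_{e\in P_k}a_{k,e}\,\ell_e(T_e).
$$

The total loss rate is $LR(P)=\sum_kLR_k(P)=\sum_eT_e\ell_e(T_e)$, and the total delivered traffic is $TR(P)=R-LR(P)$. An optimal profile minimizes $LR$, or equivalently maximizes $TR$.

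**Equilibria.** Let $(Q_k,P_{-k})$ be the profile in which user $k$ switches to route $Q_k$. Its loss rates are computed in its own steady state.

**Definition 1.** A random profile $P$ is a *coarse correlated equilibrium* (CCE) if

$$
\mathbb E\,LR_k(P)\le\mathbb E\,LR_k(Q_k,P_{-k})
$$

for every user $k$ and every route $Q_k$ available to it. It is a *mixed Nash equilibrium* if, in addition, the users' routes are independent. It is a *pure Nash equilibrium* (NE) if it is deterministic.

Mixed equilibria exist because the game is finite. We do not assert that a pure NE always exists. The *loss PoA* of a class of instances is the supremum of $\mathbb E\,LR(P)/LR(Q)$ over its equilibria $P$ and optimal profiles $Q$, with $0/0=1$. The *traffic PoA* is defined in the same way from $TR(Q)/\mathbb E\,TR(P)$.

## III. Steady-State Analysis

We first bound the disturbance caused by a change of routes in terms of the losses of the users that move. The proof uses the fact that a regular link cannot increase the Hellinger distance between two vectors of user flows.

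**Lemma 1.** *Let $T,T'$ be steady states of profiles $P,P'$ in a network of regular links, with loss rates $LR_k,LR'_k$. Let $J=\{k:P_k\ne P'_k\}$. Then*

$$
\sum_{e\in E}(T'_e-T_e)\bigl(\ell_e(T'_e)-\ell_e(T_e)\bigr)\le4\sum_{k\in J}(LR_k+LR'_k).
$$

*Proof.* Write $\ell_e,\ell'_e$ for the two loss probabilities, and put $p_e=1-\ell_e$ and $p'_e=1-\ell'_e$. Follow a user $j\notin J$ along its route, and let $a,a'$ be its flows in the two states. The quantity $(\sqrt a-\sqrt{a'})^2$ starts at zero. Across link $e$ it changes by

$$
2\sqrt{a_{j,e}a'_{j,e}}\,\bigl(1-\sqrt{p_ep'_e}\bigr)-a_{j,e}\ell_e-a'_{j,e}\ell'_e .
$$

Its final value is nonnegative, so

$$
LR_j+LR'_j\le2\sum_{e\in P_j}\sqrt{a_{j,e}a'_{j,e}}\,\bigl(1-\sqrt{p_ep'_e}\bigr).
$$

Sum over $j\notin J$, apply Cauchy–Schwarz on each link, and add the losses of the users in $J$. This gives

$$
\sum_e\Bigl[T_e\ell_e+T'_e\ell'_e-2\sqrt{T_eT'_e}\bigl(1-\sqrt{p_ep'_e}\bigr)\Bigr]\le\sum_{k\in J}(LR_k+LR'_k).
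$$

Fix a link, omit its index, and assume by symmetry that $T'\ge T$. Its bracket equals $A^2-B^2$, where $A=\sqrt{T'}-\sqrt T$ and $B=\sqrt{T'p'}-\sqrt{Tp}$. Regularity gives $B\ge0$, and

$$
A-B\ge\sqrt{T'}\bigl(\sqrt p-\sqrt{p'}\bigr)\ge\tfrac12\sqrt{T'}\,(\ell'-\ell)\ge0 .
$$

Since $A\sqrt{T'}\ge(T'-T)/2$, we obtain $A^2-B^2\ge A(A-B)\ge(T'-T)(\ell'-\ell)/4$. ∎

**Corollary 1.** *In a network of regular links, every profile has exactly one steady state.*

*Proof.* Equation (1) defines a continuous map from $[0,R]^E$ to itself, which has a fixed point by Brouwer's theorem. Now apply Lemma 1 with $P'=P$. Every term on the left is nonnegative, so all of them vanish. Two steady states therefore have the same loss probabilities, and by (1) the same loads. ∎

## IV. Decentralized Analysis

Throughout Subsections A–D, the network is a collision network. General regular links are treated in Subsection E.

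### A. Effect of a Deviation

We represent each link by an interval along which its losses occur gradually.

- A collision link becomes $[0,1/\mu_e]$. The flow of user $j$ at position $t$ is $a_j(t)=a_{j,e}/(1+T_et)$.
- A fixed-loss link becomes $[0,-\ln(1-q_e)]$, with $a_j(t)=a_{j,e}\exp(-t)$.

In both cases, the value at the right endpoint is exactly the flow leaving the link. Set $a_j=0$ outside the route of $j$, and let $x=\sum_ja_j$.

Let $\Omega$ be the disjoint union of the intervals of the collision links. **An integral without a stated domain is taken over $\Omega$.** We identify a route with the concatenation of its intervals. With a dot denoting differentiation along the route,

$$
\dot a_j=-ha_j,\qquad h=\begin{cases}x&\text{on }\Omega,\\ 1&\text{elsewhere.}\end{cases} \tag{2}
$$

The *loss exponent* of user $j$ is $c_j=\int_{P_j}h$, so that $LR_j(P)=\phi_j(1-e^{-c_j})$.

Fix two arbitrary profiles $P$ and $Q$. We use the following notation, in which primed quantities depend on the deviating user $k$.

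| Profile | Flow of user $j$ | Total flow | Loss rate of $k$ | Exponent of $k$ |
|---|---|---|---|---|
| $P$ | $a_j$ | $x$ | $C_k$ | $c_k$ |
| $(Q_k,P_{-k})$ | $a'_j$ | $x'$ | $C'_k$ | $c'_k$ |
| $Q$ | $b_j$ | $y$ | $O_k$ | $c^*_k$ |

When $k$ is fixed, write $u=a_k$ and $v=a'_k$ for its flows before and after the deviation. Let $\delta=x'-x$ on $\Omega$ and $\delta=0$ elsewhere. Then

$$
\sum_{j\ne k}(a'_j-a_j)=\delta+u-v\quad\text{on }\Omega. \tag{3}
$$

By (2), we also have

$$
\int xu\le C_k,\qquad\int x'v\le C'_k,\qquad\int yb_k\le O_k,\qquad\int x^2\le LR(P). \tag{4}
$$

Finally, let $\eta_k=b_k/y$ on $Q_k$ and $\eta_k=0$ elsewhere. These shares satisfy $\sum_k\eta_k\le1$.

For $j\ne k$, let $S_j(t)$ be the integral of $\delta$ along $P_j$ up to position $t$. By (2), $a'_j=a_je^{-S_j}$. Define the relative entropy

$$
H_j=a'_j-a_j+a_jS_j=a_j\bigl(e^{-S_j}-1+S_j\bigr)\ge0
$$

on $P_j$, and set $H_j=0$ elsewhere.

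**Lemma 2.** *For every $j\ne k$, we have $\int\bigl[\delta(a'_j-a_j)+xH_j\bigr]\le0$.*

*Proof.* Differentiation along $P_j$ gives $\dot H_j=-hH_j-\delta(a'_j-a_j)$. The function $H_j$ is continuous along the route, starts at zero, and ends at a nonnegative value. Integrate, and discard the nonnegative contribution of $hH_j$ on fixed-loss links. ∎

### B. Price of Anarchy

Let $\gamma=(1+\sqrt5)/2$ and $\alpha=1-1/(2\gamma)$. We will use the identities

$$
\gamma^4=2\gamma^2+\gamma,\qquad2\alpha\gamma^2=1+\gamma^2,\qquad\alpha\gamma=\sqrt5/2. \tag{5}
$$

For $c\ge0$, define

$$
N(c)=1-(1+c)e^{-c}.
$$

This function is increasing and satisfies $0\le N(c)\le1-e^{-c}$. Comparing derivatives also shows that $N(c)\le c-1+e^{-c}$.

We measure the congestion that user $k$ meets after its deviation by

$$
U_k=\int\eta_k\,(x')^2 .
$$

Lemma 3 bounds $\sum_kU_k$ from above, with an error caused by thinning. Lemma 4 bounds each $U_k$ from below, with a gain arising because a packet can be lost only once. Both terms are expressed through $N$, and at a pure equilibrium the gain covers the error.

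**Lemma 3.** *For any two profiles $P,Q$ of a collision network,*

$$
\alpha\sum_kU_k\le\frac\gamma2\sum_kC_k+\sum_kC'_k+\frac{10}9\sum_k\phi_kN(c_k).
$$

*Proof.* **Step 1: one deviation.** Fix $k$, and define on $\Omega$ the weight

$$
\xi_k=\eta_k+(1-\eta_k)\frac{a_k}x\in[0,1],
$$

where $a_k/x=0$ if $x=0$. For a position $t$ on $P_j$, let $G_{kj}(t)$ be the integral of $\xi_kxa_j$ over the part of $\Omega\cap P_j$ after $t$. Set $G_{kj}=0$ outside $P_j$, and let $g_k=\sum_{j\ne k}G_{kj}\ge0$.

For $j\ne k$, the nonnegativity of $H_j$ and Fubini's theorem give

$$
\int xH_j\ge\int\xi_kxH_j=\int\xi_kx(a'_j-a_j)+\int\delta\,G_{kj}.
$$

Insert this into Lemma 2 and sum over $j\ne k$. By (3),

$$
\int\bigl[(\delta+\xi_kx)(\delta+u-v)+\delta g_k\bigr]\le0 .
$$

Put $z=\delta+u$. Observe that $(\delta+\xi_kx)v\le x'v$ and that $\delta+\xi_kx=\eta_kx'+(1-\eta_k)z$. Using (4), we obtain

$$
\int\bigl[\eta_k(x'z+zg_k)+(1-\eta_k)(z^2+zg_k)-ug_k\bigr]\le C'_k. \tag{6}
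$$

Clearly $z^2+zg_k\ge-g_k^2/3$. We claim that also

$$
x'z+zg_k\ge\alpha(x')^2-\frac\gamma2x^2-\frac{g_k^2}3. \tag{7}
$$

Indeed,

$$
x'z\ge x'(x'-x)=\alpha(x')^2-\frac\gamma2x^2+\frac{(\gamma x-x')^2}{2\gamma},
$$

which proves (7) when $z\ge0$. When $z<0$, we have $x-x'=u-z\ge|z|$, and hence $\gamma x-x'\ge\gamma|z|$. The last term above is then at least $\gamma z^2/2\ge3z^2/4$. Now (7) follows from

$$
\tfrac34z^2+zg_k+\tfrac13g_k^2=\tfrac1{12}(3z+2g_k)^2\ge0 .
$$

Substitute these bounds into (6), sum over $k$, and use (4):

$$
\alpha\sum_kU_k\le\frac\gamma2\sum_kC_k+\sum_kC'_k+\int\sum_k\Bigl(a_kg_k+\frac{g_k^2}3\Bigr). \tag{8}
$$

**Step 2: the total error.** On $P_j$, let $\omega_j(t)=a_j(t)-\phi_je^{-c_j}$. This is the rate of packets of $j$ that pass position $t$ and are lost later. Set $\omega_j=0$ elsewhere, and let $\omega=\sum_j\omega_j\le x$.

By (2), the integral of $xa_j$ over the part of $\Omega\cap P_j$ after $t$ is at most $\omega_j(t)$. Since $\xi_k\le1$ and $\sum_k\xi_k\le2$, it follows that

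$$
g_k+\omega_k\le\omega,\qquad\sum_kg_k\le2\omega. \tag{9}
$$

Next, we have the identity

$$
\omega_kg_k+\frac{g_k^2}3=\frac{(\omega_k+g_k)(8\omega_k+11g_k)-2(2\omega_k-g_k)^2}{27}.
$$

By (9), the sum of these expressions over $k$ is at most $\omega(8\omega+22\omega)/27=\frac{10}9\omega^2$. Moreover, $\sum_k(a_k-\omega_k)g_k\le(x-\omega)\omega$. Therefore,

$$
\sum_k\Bigl(a_kg_k+\frac{g_k^2}3\Bigr)\le x\omega+\frac{\omega^2}9\le\frac{10}9x\omega .
$$

Finally, taking the accumulated loss exponent as the variable of integration,

$$
\int x\omega_j\le\int_{P_j}h\omega_j=\phi_j\int_0^{c_j}\bigl(e^{-s}-e^{-c_j}\bigr)\,ds=\phi_jN(c_j).
$$

Together with (8), this proves the lemma. ∎

**Lemma 4.** *For any two profiles $P,Q$ of a collision network and every user $k$,*

$$
U_k\ge2\gamma^2C'_k-\gamma^4O_k+\gamma\phi_kN(c'_k). \tag{10}
$$

*Proof.* Let $p=e^{-c_k^*}$, and let $r_k=\phi_kp$ be the rate that user $k$ delivers under $Q$. Put $\Delta=c'_k-c_k^*$. Fixed-loss links contribute equally to the two exponents. Also, $1/b_k$ is nondecreasing along $Q_k$ and has derivative $y/b_k$ on $\Omega$. Hence

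$$
\Delta=\int_{\Omega\cap Q_k}(x'-y),\qquad\int_{\Omega\cap Q_k}\frac y{b_k}\le\frac1{r_k}-\frac1{\phi_k}. \tag{11}
$$

**Case 1: $\Delta\le0$.** Then $\phi_kN(c'_k)\le C'_k\le O_k$. By (5), the right side of (10) is nonpositive.

**Case 2: $\Delta>0$.** On $\Omega\cap Q_k$, we have

$$
\frac{b_k}y(x')^2\ \ge\ 2\gamma^2r_kx'-\gamma^4r_k^2\frac y{b_k}\ \ge\ 2\gamma^2r_k(x'-y)-\gamma r_k^2\frac y{b_k}.
$$

The first step is the AM–GM inequality, and the second uses (5) and $r_k\le b_k$. Integrating and applying (11) gives

$$
U_k/\phi_k\ge2\gamma^2p\Delta-\gamma p(1-p).
$$

The right side of (10), divided by $\phi_k$, equals

$$
2\gamma^2p(1-e^{-\Delta})-\gamma(1-p)+\gamma N(c'_k).
$$

It therefore suffices to prove that

$$
2\gamma p\,(\Delta-1+e^{-\Delta})+(1-p)^2-N(c'_k)\ge0. \tag{12}
$$

Convexity of the exponential gives $p\ge e^{-\Delta}(1+\Delta-c_k^*)$. Thus

$$
(1-p)^2-N(c'_k)=p\bigl[p-2+(1+c_k^*+\Delta)e^{-\Delta}\bigr]\ge-2pN(\Delta).
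$$

Since $N(\Delta)\le\Delta-1+e^{-\Delta}$ and $\gamma>1$, inequality (12) follows. ∎

We can now prove the main result.

**Theorem 1.** *In every collision network, every pure NE $P$ and every profile $Q$ satisfy*

$$
LR(P)\le\frac{3+\sqrt5}2\,LR(Q).
$$

*Proof.* Multiply (10) by $\alpha$, sum over $k$, and apply Lemma 3. By (5),

$$
\gamma^2\sum_kC'_k+\frac{\sqrt5}2\sum_k\phi_kN(c'_k)\le\alpha\gamma^4LR(Q)+\frac\gamma2LR(P)+\frac{10}9\sum_k\phi_kN(c_k).
$$

At a pure NE we have $C'_k\ge C_k$, and hence $N(c'_k)\ge N(c_k)$. Since $\sqrt5/2>10/9$, the terms containing $N$ can be removed. What remains is

$$
(\gamma^2-\gamma/2)\,LR(P)\le\alpha\gamma^4LR(Q).
$$

The coefficient on the left is $\alpha\gamma^2$, so $LR(P)\le\gamma^2LR(Q)$. ∎

### C. Mixed Strategies

For a random profile, $\mathbb E\,C_k\le\mathbb E\,C'_k$ does not imply $\mathbb E\,N(c_k)\le\mathbb E\,N(c'_k)$. We therefore prove a second estimate, which is linear in the loss rates.

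**Lemma 5.** *For any two profiles $P,Q$ of a collision network,*

$$
\sum_kC'_k\le\frac{15}8LR(Q)+\frac{11}{30}LR(P).
$$

*Proof.* Fix $k$. Put $d=\delta+u-v$, $H=\sum_{j\ne k}H_j$ and $W=(\delta-v/2)^+$.

**Step 1: the increase in load.** For $r\ge1$, we have $r-1-\ln r\ge(r-1)^2/(2r)$. Hence $H_j\ge((a'_j-a_j)^+)^2/(2a'_j)$ on $P_j$. By (3) and Cauchy–Schwarz, $H\ge d^2/(2x')$ at every point of $\Omega$ where $d>0$. We claim that, on $\Omega$,

$$
\delta d+xH\ge W^2-\frac{v^2}4-\frac{xu}{10}. \tag{13}
$$

If $\delta\ge0$, this follows from $\delta d\ge\delta(\delta-v)$. If $\delta<0$ and $d\le0$, the left side is nonnegative and $W=0$.

In the remaining case, $\delta<0<d$. Again $W=0$, and by homogeneity we may take $x=1$. Then $\varepsilon=-\delta\in(0,1)$ and $u\ge d+\varepsilon$, so it suffices to show that

$$
\Bigl(\varepsilon-\frac1{10}\Bigr)d-\frac{d^2}{2(1-\varepsilon)}\le\frac\varepsilon{10}.
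$$

This is immediate for $\varepsilon\le1/10$. Otherwise, the maximum of the left side over $d$ is

$$
\frac12\Bigl(\varepsilon-\frac1{10}\Bigr)^2(1-\varepsilon)\le\frac12\cdot\frac{9\varepsilon}{10}\cdot\Bigl(\frac9{20}\Bigr)^2<\frac\varepsilon{10}.
$$

This proves (13).

Let $w$ be the flow of user $k$ along $Q_k$ when it is alone in the network. On a collision link, $1/w$ has derivative $1$, whereas $1/v$ and $1/b_k$ have derivatives at least $1$. A fixed-loss link scales all three flows by the same factor. Thus $v\le w$ and $b_k\le w$, and

$$
\int v^2\le\int w^2\le\phi_k-w(\mathrm{end})\le O_k .
$$

Integrating (13) and using Lemma 2 and (4), we conclude that

$$
\int W^2\le\frac{O_k}4+\frac{C_k}{10}. \tag{14}
$$

**Step 2: the loss after deviation.** Let $Z$ be the part of $\Omega\cap Q_k$ where $v<b_k$. The function $(b_k-v)^+$ starts at zero and does not increase on fixed-loss links. Its final value is at least $C'_k-O_k$. Hence

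$$
C'_k-O_k\le\int_Z(x'v-yb_k).
$$

On $Z$ we have $v<b_k\le y$, so $x'v\le xb_k+\frac12yb_k+Wb_k$. The AM–GM inequality gives

$$
xb_k\le\tfrac3{10}\eta_kx^2+\tfrac56yb_k,\qquad Wb_k\le\tfrac23W^2+\tfrac38yb_k .
$$

Combining these estimates with (4) and (14),

$$
C'_k\le\frac{41}{24}O_k+\frac3{10}\int\eta_kx^2+\frac23\int W^2\le\frac{15}8O_k+\frac3{10}\int\eta_kx^2+\frac{C_k}{15}.
$$

Summing over $k$ finishes the proof. ∎

**Theorem 2.** *In every collision network, every CCE $P$ and every profile $Q$ satisfy $\mathbb E\,LR(P)\le\frac{225}{76}LR(Q)$.*

*Proof.* By Definition 1 and Lemma 5,

$$
\mathbb E\,LR(P)\le\mathbb E\sum_kC'_k\le\tfrac{15}8LR(Q)+\tfrac{11}{30}\mathbb E\,LR(P).
$$

Rearranging gives the claim. ∎

### D. Total Traffic

If the optimum delivers a fraction $1-\varepsilon$ of the packets, Theorem 2 shows that every CCE delivers at least a fraction $1-3\varepsilon$ in expectation. The next theorem gives a guarantee that remains meaningful under overload.

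**Theorem 3.** *For collision networks, the following hold.*

*(i) If a profile $Q$ has $TR(Q)\ge\rho R$ with $\rho>0$, then every CCE $P$ satisfies*

$$
TR(Q)\le e^{2.1/\sqrt\rho}\;\mathbb E\,TR(P).
$$

*(ii) For every $\rho\in(0,1/4]$, there is an instance with a profile $Q$ and a pure NE $P$ such that $TR(Q)\ge\rho R$ and*

$$
TR(Q)\ge2^{\lfloor1/(2\sqrt\rho)\rfloor-2}\;TR(P).
$$

*Proof.* (i) Fix a realization of $P$. Each of the three sums on the right side of Lemma 3 is at most $R$. Hence

$$
\sum_kU_k\le\frac{\gamma/2+1+10/9}\alpha R<(2.1)^2R .
$$

Let $r_k=\phi_ke^{-c_k^*}$, so that $\sum_kr_k=TR(Q)$. By (11) and Cauchy–Schwarz,

$$
c'_k-c_k^*\le\int_{\Omega\cap Q_k}x'\le\sqrt{U_k/r_k}.
$$

A second application of Cauchy–Schwarz gives

$$
\sum_k\frac{r_k}{TR(Q)}(c'_k-c^*_k)\le\sqrt{\frac{\sum_kU_k}{TR(Q)}}\le\frac{2.1}{\sqrt\rho}.
$$

By Jensen's inequality,

$$
\sum_k\phi_ke^{-c'_k}=\sum_kr_ke^{-(c'_k-c_k^*)}\ge TR(Q)\,e^{-2.1/\sqrt\rho}.
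$$

By Definition 1, the expectation of the left side is at most $\mathbb E\,TR(P)$.

(ii) Let $L=\lfloor1/(2\sqrt\rho)\rfloor$ and $\sigma=2^{-L}/L^2$. Take a directed path $s_0,s_1,\dots,s_L$ of collision links with service rate $1$. User $0$ has rate $1/L$ and travels from $s_0$ to $s_L$.

For $i\in[L]$, user $i$ has rate $1$ and travels from $s_{i-1}$ to its own destination $d_i$. Two fixed-loss links enter $d_i$. The link from $s_i$ has survival probability $\sigma$, and the link from $s_{i-1}$ has survival probability $\sigma/3$.

In $P$, every user $i\ge1$ goes through $s_i$. Each collision link then has load in $[1,2]$ and survival probability in $[1/3,1/2]$. Thus $P$ is a NE, and

$$
TR(P)\le2^{-L}/L+L\sigma=2^{1-L}/L .
$$

In $Q$, every user $i\ge1$ takes its one-link route. User $0$ is then alone on the path, and each link adds $1$ to the reciprocal of its flow. Therefore $TR(Q)\ge1/(2L)\ge2^{L-2}TR(P)$. Since $R\le2L$, we also have $TR(Q)/R\ge1/(4L^2)\ge\rho$. ∎

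### E. Several Servers and Finite Buffers

For general regular links, we use Lemma 1 in place of the interval representation. Let $\gamma_K$ be the positive solution of

$$
(1+\gamma_K)^K=\gamma_K^{K+1}.
$$

This constant also governs additive games with polynomial costs [11]. We have $\gamma_1=\gamma$ and $\gamma_K\sim K/\ln K$.

**Theorem 4.** *If all links are regular of order $K$, then every CCE $P$ and every profile $Q$ satisfy*

$$
\mathbb E\,LR(P)\le\tfrac17(16\gamma_K)^{K+1}LR(Q).
$$

*Proof.* Fix a realization of $P$. Let $x_e,x'_e,y_e$ be the loads entering $e$ under $P$, $(Q_k,P_{-k})$ and $Q$, respectively. Let $b_{k,e}$ be the flow of $k$ entering $e$ under $Q$, and define $C_k,C'_k$ as before. With $\lambda_e=\max\{\ell_e(x'_e),\ell_e(y_e)\}$, a telescoping sum gives

$$
C'_k\le\phi_k\Bigl(1-\prod_{e\in Q_k}(1-\lambda_e)\Bigr)\le\sum_{e\in Q_k}b_{k,e}\lambda_e .
$$

Put $z_e=16y_e$. We claim that

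$$
b_{k,e}\lambda_e\le b_{k,e}\ell_e(x_e+z_e)+\tfrac1{16}(x'_e-x_e)\bigl(\ell_e(x'_e)-\ell_e(x_e)\bigr).
$$

If $x'_e\le x_e+z_e$, this follows from monotonicity. Otherwise, it follows from $\lambda_e=\ell_e(x'_e)$ and $b_{k,e}\le y_e<(x'_e-x_e)/16$. Lemma 1 now yields

$$
C'_k\le\sum_{e\in Q_k}b_{k,e}\ell_e(x_e+z_e)+\tfrac14(C_k+C'_k).
$$

Take expectations, use $\mathbb E\,C_k\le\mathbb E\,C'_k$, and sum over $k$:

$$
8\,\mathbb E\,LR(P)\le\mathbb E\sum_ez_e\ell_e(x_e+z_e). \tag{15}
$$

For a link of order $K$ and any $x,z\ge0$, we have

$$
z\,\ell(x+z)\le x\ell(x)+\gamma_K^{K+1}z\ell(z).
$$

Indeed, if $x\ge\gamma_Kz$, the left side is at most $\gamma_K^{-1}(1+1/\gamma_K)^Kx\ell(x)=x\ell(x)$. Otherwise, it is at most $(1+\gamma_K)^Kz\ell(z)$.

Since $z_e\ell_e(z_e)\le16^{K+1}y_e\ell_e(y_e)$, the right side of (15) is at most $\mathbb E\,LR(P)+(16\gamma_K)^{K+1}LR(Q)$. ∎

## V. A Particular Case: Load Balancing

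We return to the architecture of [8], in which every source has a direct link to a common destination and sidelinks join sources. We allow heterogeneous user and service rates, and an arbitrary set of sidelinks. Each route contains one congestible link, so equation (1) involves no approximation here.

**Theorem 5.** *Fix integers $1\le m\le K$ and $\varepsilon>0$. There is a load balancing network with lossless sidelinks and $M/M/m/K$ direct links that has a pure NE $P$ and a profile $Q$ with*

$$
LR(P)/LR(Q)\ge\gamma_K^{K+1}-\varepsilon .
$$

*Proof.* A direct link with service rate $\mu$ has loss probability $B(T/\mu)$, where $B$ is nondecreasing and $B(t)\sim\beta t^K$ as $t\to0$, for some $\beta>0$.

Take sources $s_1,\dots,s_{n+1}$, with a sidelink from $s_{i+1}$ to $s_i$ for each $i\in[n]$. For a parameter $M>0$, give the direct links the service rates

$$
\mu_i=M(1+\gamma_K)^i\quad(i\le n),\qquad\mu_{n+1}=\mu_n .
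$$

User $i\in[n]$ starts at $s_{i+1}$ and has rate $\phi_i=\gamma_K^i$. In $P$, it relays to $s_i$ and takes the direct link there. In $Q$, it takes the direct link of its own source.

Under $P$, the ratio of load to service rate seen by user $i$ is $\phi_i/\mu_i$. If $i<n$ and the user moves to its own direct link, the ratio becomes

$$
(\phi_i+\phi_{i+1})/\mu_{i+1}=\phi_i/\mu_i .
$$

It is also unchanged for $i=n$. Moving to the direct link of $s_j$ with $j<i$ gives a ratio of at least $\phi_i/\mu_j>\phi_i/\mu_i$. Hence $P$ is a NE.

By the definition of $\gamma_K$, we have $\phi_i(\phi_i/\mu_i)^K=M^{-K}$ for every $i\in[n]$. Consequently,

$$
\lim_{M\to\infty}\frac{LR(P)}{LR(Q)}=\frac n{1+(n-1)\gamma_K^{-(K+1)}}.
$$

This tends to $\gamma_K^{K+1}$ as $n\to\infty$. ∎

A collision link is the case $m=K=1$. Combining Theorem 5 with Theorems 1, 2 and 4 gives the following.

**Corollary 2.** *In the reduced-load model with arbitrary user rates and service rates:*

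*(i) the loss PoA of pure NEs in collision networks is exactly $(3+\sqrt5)/2$;*

*(ii) for mixed NEs and CCEs in collision networks, it lies between $(3+\sqrt5)/2$ and $225/76$;*

*(iii) in networks of $M/M/m/K$ and fixed-loss links, it lies between $\gamma_K^{K+1}$ and $\frac17(16\gamma_K)^{K+1}$ for each of the three equilibrium notions.*

## VI. Conclusion

We analyzed selfish unsplittable routing in reduced-load loss networks of arbitrary topology. With collision links and fixed-loss links, the worst loss ratio of a pure equilibrium is exactly $(3+\sqrt5)/2$, and load balancing networks already approach it. For these links we also bounded the losses of mixed equilibria and found the order of the logarithm of the traffic PoA under overload. For finite-buffer links, we obtained bounds that match up to a constant in the base.

Several questions remain. First, we have not determined the exact loss PoA of mixed equilibria, or that of links of order $K\ge2$. Second, our lower bound uses unequal user rates. For equal rates the additive value is $5/2$ [4], [10], and we do not know whether it survives thinning. Finally, the output of a congested link is generally not Poisson, and our results leave open the PoA of the exact stochastic network when such links are placed in series.
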